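# A short proof of the near sufficient statistic theorem for $m$-sophistication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauwens showed that a string of $m$-sophistication $k$ has a probabilistic near sufficient statistic of complexity at most about $k$. A short proof is given for every universal semimeasure $m$, enumerated by finite rational tables. The statistic is a variant of his, in which all weights are rounded to powers of two. One argument then covers both versions of $m$-sophistication, without a time-bounded coding theorem or an averaging step. It lowers the error terms $2\log k$ and $3\log k$ to $\log k+2\log\log k$. The comparisons with sophistication and coarse sophistication are also derived. Finally, the non-approximability of $m$-sophistication and coarse sophistication is proved without theorems on sumtests, and for any computable distortion.

## Introduction

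A sufficient statistic of a string $x$ is a model for which the two-part description of $x$ is about as short as the shortest program. Sophistication [13,3] is the least complexity of such a model. The $m$-sophistication of $x$ counts how many bits of the halting probability of $m$ must converge before a nearly shortest program for $x$ appears. The main result of Bauwens [5, Proposition 3] links these notions: $m$-sophistication $k$ yields a model of complexity at most $k+O(\log k)$ that is sufficient within $O(\log k)$. Three kinds of argument for results of this type are known.

- In [5] the enumeration of $m$ is cut into layers, in analogy with the set statistics of [12]. A time-bounded coding theorem converts a fast program for $x$ into weight that is enumerated early, and averaging finds a layer with a share $1/k$ of this weight. The second version of $m$-sophistication is handled separately.
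- Layers and averaging also appear in [16, after Proposition 5], and a counting argument with markers in [2, Theorem 1]. The errors there are logarithmic in the length of $x$, and can be much larger than $k$ itself.
- The arithmetic coding of [4, Proposition 3.3], the left-total machines of Epstein and Levin (see [10]) and the halting cuts of Vovk [18] divide up the programs of one machine according to its own halting probability. They do not treat an arbitrary $m$, whose weight on $x$ may arrive in many small pieces.

*Overview and results.* Theorem 1 is the near sufficient statistic theorem. Its proof combines two observations.

First, the remainder of the halting probability bounds the remainder of every bounded increasing computable sequence, at the same time $t$ and within a constant factor. So no conversion between time scales is needed. Second, a weight that is always a power of two gains half of its value in its last increase. So no averaging is needed.

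Both observations have precedents. For the first see [6, Section 2.1] and [9,1]. The second is used for $m=2^{-K}$ in [5, Lemma 11], and rounding is familiar from the proof of the coding theorem. The contribution here is their combination, which makes the general theorem about as easy as the special case in the third item.

Section 3 compares $m$-sophistication with sophistication and coarse sophistication. Section 4 proves non-approximability. In [5] this is deduced from two theorems on semicomputable sumtests (see [8,7]); here a counting argument suffices.

Two printed statements of [5] need care, and the appendix gives the details.

- The layers of [5], taken literally, are not near sufficient for every enumeration. Theorem 1 is therefore stated for amended layers.
- Corollary 6 of [5] bounds coarse sophistication by $k+2\log k$, but the definition printed there appears to contain a misprint. For the printed definition that bound is proved below. For the intended definition, Proposition 3 of [5] gives $k+4\log k$, and $k+2\log k+4\log\log k$ is proved here.

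*Definitions and notation.* Strings are identified with the natural numbers $\omega$, and $l(x)$ is the length of $x$. The signs $\leqslant^+$ and $\leqslant^*$ denote inequality within an additive and a multiplicative constant. Unless stated otherwise, these constants do not depend on $x$ or on the significance level $c$. In error terms, $\log k$ stands for $\log\max(k,2)$.

Fix a universal lower semicomputable semimeasure $m$ and an enumeration $0=m_0\leqslant m_1\leqslant\cdots$ of it by finite rational tables, computable from $t$.[^1] Fix also an optimal prefix-free machine $\Phi$. Let $K_t(x)$ be the least length of a program that prints $x$ in fewer than $t$ steps, or $\infty$ if there is none. Then $2^{-K_t}$ is an enumeration of $2^{-K}$ of the same kind.

A program $q$ computes a semimeasure $P$ if, for all $y$ and $n$, the output $q_n(y)=\Phi(q|y,n)$ is a non-negative rational in $[P(y)-2^{-n},P(y)]$. The least length of such a program is $K(P)$. A computable probability distribution $P$ is a *$c$-sufficient statistic* of $x$ if
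$$K(P)-\log P(x)\leqslant K(x)+c.$$

[^1]: Any rational enumeration takes this form when $m_t(y)$ is set to $0$ for $y\geqslant t$. This does not change the quantities $\Omega_t$, $t_k$ and $k_c$ below. Some such convention is also needed in [5], in order to normalize $m_t-m_s$ computably.

*Kolmogorov complexity and its properties.* Only textbook facts [14] are used:

- $K(w)\leqslant^+ l(w)+K(l(w))$, and $K(n)\leqslant^+\log n+2\log\log n$.
- $K(f(u,v))\leqslant^+K(u)+K(v)$ for a fixed partial computable $f$.
- The coding theorem: $m=^*2^{-K}$.
- Shannon–Fano coding: $K(y)\leqslant^+K(P)-\log P(y)$ for computable semimeasures $P$.

Of the last two, Theorem 1 needs only $m\geqslant^*2^{-K}$, which is immediate from universality.

## 1 Halting probability and convergence times

**Definition 1** ([5]). *Let*
$$\Omega_t=\sum_{y<t}m_t(y),\qquad \Omega=\sum_y m(y),\qquad t_k=\min\{t:\Omega-\Omega_t\leqslant2^{-k}\}.$$

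No $y\geqslant t$ contributes to $\Omega_t$, so
$$\sum_{y\geqslant t}m(y)\leqslant\Omega-\Omega_t.\tag{1}$$

**Lemma 1.** *Let $a_t$ be a computable non-decreasing sequence of rationals with finite limit $a$. Then $a-a_t\leqslant^*\Omega-\Omega_t$, with a constant depending on the sequence.*

*Proof.* The function $y\mapsto a_{y+1}-a_y$ is computable, non-negative and summable, so $m$ dominates it. Sum over $y\geqslant t$ and use (1). □

Let $\Omega^j$ be the first $j$ bits of the non-terminating binary expansion of $\Omega$, so that $0.\Omega^j<\Omega\leqslant0.\Omega^j+2^{-j}$. As in [11,4], let
$$\tau_j=\min\{t:\Omega_t\geqslant0.\Omega^j\}.$$
The times $0=\tau_0\leqslant\dots\leqslant\tau_j$ are computable from $\Omega^j$. Moreover,
$$\Omega-\Omega_{\tau_j}\leqslant2^{-j},\qquad\text{and hence}\qquad t_j\leqslant\tau_j.\tag{2}$$

## 2 $m$-sophistication and a near sufficient statistic

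**Definition 2** ([5]). *For $c\in\omega$, the $m$-sophistication and the $(m,m)$-sophistication of $x$ are*
$$k_c(x)=\min\{k:K_{t_k}(x)\leqslant K(x)+c\},\qquad k'(x)=\min\{k:m_{t_k}(x)\geqslant m(x)/2\}.$$

Let $M_t(y)$ be $\max\{m_t(y),2^{-K_t(y)}\}$ rounded down to a power of two, with $0$ left as $0$. These finite tables are non-decreasing in $t$, start from $M_0=0$, and have total weight at most $2$. For $j\geqslant1$ define the $j$-th layer and, if it is not zero, its normalization:
$$D_j=M_{\tau_j}-M_{\tau_{j-1}},\qquad P_j=\frac{D_j}{\sum_yD_j(y)}.$$
Thus $P_j$ is a finite rational probability distribution, computable from $\Omega^j$.

**Theorem 1.** *Let $k=k_c(x)$ with $c\in\omega$, or let $k=k'(x)$ and $c=0$. There is a $j$ with $1\leqslant j\leqslant k$ such that*
$$K(P_j)\leqslant^+j+K(j)\qquad\text{and}\qquad K(P_j)-\log P_j(x)\leqslant^+K(x)+c+K(j).$$
*In particular, $P_j$ is a $(c+\log k+2\log\log k+O(1))$-sufficient statistic of $x$.*

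*Proof.* In both cases, Definition 2 and $\tau_k\geqslant t_k$ give $M_{\tau_k}(x)\geqslant^*2^{-K(x)-c}$. Take the largest $j\leqslant k$ with $D_j(x)>0$. Then $M_{\tau_j}(x)=M_{\tau_k}(x)$, while $M_{\tau_{j-1}}(x)$ is zero or a smaller power of two. Therefore
$$D_j(x)\geqslant\tfrac12M_{\tau_k}(x)\geqslant^*2^{-K(x)-c}.$$
By Lemma 1 with $a_t=\sum_yM_t(y)$, and by (2),
$$\sum_yD_j(y)\leqslant a-a_{\tau_{j-1}}\leqslant^*2^{-j}.$$
Dividing gives $-\log P_j(x)\leqslant^+K(x)+c-j$. Finally, $K(P_j)\leqslant^+K(\Omega^j)\leqslant^+j+K(j)$. □

This completes the proof of the main result. The remaining sections also use the fact that high $m$-sophistication is rare. For $k'$ this is [5, Lemma 8], and Lemma 1 extends its proof to every $k_c$.

**Lemma 2.** *Let $k$ be $k'$, or $k_c$ for any $c\in\omega$. Then $m(\{x:k(x)>i\})\leqslant^*2^{-i}$.*

*Proof.* Let $\mu_t=m_t$ in the first case and $\mu_t=2^{-K_t}$ in the second. The limit $\mu$ satisfies $\mu=^*m$. If $k(x)>i$, then $\mu(x)\leqslant2(\mu(x)-\mu_{t_i}(x))$. Sum over these $x$ and apply Lemma 1 to $a_t=\sum_y\mu_t(y)$. □

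## 3 Sophistication and coarse sophistication

Sophistication and coarse sophistication are defined by[^2]
$$k_c^{\rm soph}(x)=\min\{K(P):P\text{ is a $c$-sufficient statistic of }x\},\qquad k^{\rm csoph}(x)=\min_{c\in\omega}\{k_c^{\rm soph}(x)+c\}.$$

[^2]: The results also hold when the models are computable prefix-free functions, as in [5]. Their domains are taken to be decidable, since otherwise $\Phi$ is sufficient for every string. Shannon–Fano coding turns $P_j$ into such a function. Conversely, such a function $g$ gives the computable semimeasure $P(y)=2^{-y-2}+\frac12\sum\{2^{-l(d)}:g(d)=y,\ l(d)\leqslant y\}$, and $P(y)\geqslant2^{-l(d)-2}$ whenever $g(d)=y$. The proofs of Proposition 1 and Lemma 3 apply to all computable semimeasures.

**Corollary 1.** *With $k$ and $c$ as in Theorem 1,*
$$k^{\rm csoph}(x)\leqslant^+k+c+2\log k+4\log\log k.$$

*Proof.* The statistic $P_j$ gives the bound $j+c+2K(j)$. □

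A *sumtest* for $m$ is a function $d$ with $\sum_xm(x)2^{d(x)}\leqslant1$.

**Corollary 2.** *Up to additive constants, $k'-2\log k'$, $k_c-2\log k_c$ and $k^{\rm csoph}-4\log k^{\rm csoph}$ are sumtests for $m$.*

*Proof.* By Corollary 1, the last function is at most $k'-2\log k'+4\log\log k'+O(1)$. Group the strings by the value $i$ of $k'$ or $k_c$. By Lemma 2, each of the three sums is $\leqslant^*\sum_{i\geqslant1}(\log i)^4/i^2<\infty$. □

Let $bb(x)=\min\{K(N):N\geqslant x\}$ be the inverse Busy Beaver function. The following converse to Theorem 1 is [5, Proposition 2], and its proof follows the same idea.

**Proposition 1.** *There is a constant $c'$ such that $k_{c+c'}(x)\leqslant^+k_c^{\rm soph}(x)+bb(x)$ for all $c$ and $x$.*

*Proof.* Assume that $k_c^{\rm soph}(x)$ is finite, and let $q$ be a program of this length for a $c$-sufficient statistic $P$. Put
$$Q(y)=\tfrac12\big(q_{y+1}(y)+2^{-y-1}\big).$$
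This is a positive rational semimeasure with $Q\geqslant P/2$ and $K(Q)\leqslant^+l(q)$. Hence there is an integer constant $e$ such that $K(y)\leqslant l(q)-\log Q(y)+e$ for all $y$.

Choose $N\geqslant x$ with $K(N)=bb(x)$. From $q$ and $N$, compute the least $s$ such that
$$K_s(y)\leqslant l(q)-\log Q(y)+e\qquad\text{for all }y\leqslant N.$$
Then $K_s(x)\leqslant K(x)+c+e+1$. Since $q$ is self-delimiting, $K(s)\leqslant^+l(q)+bb(x)$. So $m(s)>2^{-i}$ for some $i\leqslant^+l(q)+bb(x)$. By (1), $s<t_i$, and therefore $k_{c+e+1}(x)\leqslant i$. □

## 4 Semicomputable approximations

The next lemma is Shen's construction of a non-stochastic string [15], carried out inside a given set. Related non-approximability results for structure functions are in [17, Section VII].

**Lemma 3.** *For large $r$, every set $S$ of $2^{5r}$ strings with $K(S)\leqslant r$ contains an $x$ with $k^{\rm csoph}(x)>r$.*

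*Proof.* Call a program $q$ *admissible* if $l(q)\leqslant r$ and the values $q_{5r}(y)$, $y\in S$, are defined, non-negative and of sum at most $1$. There are fewer than $2^{r+1}$ admissible programs, and they can be enumerated from $S$.

Given $S$ and their number, written with $r+1$ bits, one can find all of them. One can then find the first $x\in S$ with
$$\sum_{q\text{ admissible}}q_{5r}(x)\leqslant2^{1-4r},$$
which exists by averaging. Thus $K(x)\leqslant^+2r$.

If $K(P)\leqslant r$, then $P$ has an admissible program, so $P(x)\leqslant2^{2-4r}$. Hence $-\log P(x)-K(x)\geqslant^+2r$. For large $r$, no such $P$ is $r$-sufficient for $x$. □

**Theorem 2.** *Let $\kappa$ be $k'$, $k^{\rm csoph}$, or $k_c$ for a fixed $c\in\omega$. Let $h:\omega\to\omega$ be computable and strictly increasing. No lower or upper semicomputable $d:\omega\to\omega$ satisfies*
$$d(x)\leqslant h(\kappa(x))\quad\text{and}\quad\kappa(x)\leqslant h(d(x))\qquad\text{for all }x.$$

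*Proof.* Constants may now depend on $c$, $h$ and $d$. In all three cases, Lemma 2 and Corollary 1 give
$$m(\{x:\kappa(x)>i\})\leqslant^*2^{-i/2}\qquad\text{and}\qquad k^{\rm csoph}\leqslant^+2\kappa.\tag{3}$$

Suppose $d$ is lower semicomputable. By (3) and Lemma 3, applied to the strings of length $5r$, the function $\kappa$ is unbounded. So is $d$. From $i$ one can therefore find an $x$ with $d(x)>h(i)$. Then $\kappa(x)>i$, so $m(x)\leqslant^*2^{-i/2}$. For large $i$ this contradicts $K(x)=O(\log i)$.

Suppose $d$ is upper semicomputable. Take $i$ large and $r=3h(h(i))$. Every string of length $5r+1$ has $m$-weight at least $2^{-5r-O(\log i)}$. By (3), at least half of these strings satisfy $\kappa(x)\leqslant i$, and hence $d(x)\leqslant h(i)$.

Enumerate the strings of this length with $d(x)\leqslant h(i)$, and let $S$ consist of the first $2^{5r}$. Then $K(S)=O(\log i)\leqslant r$. Every $x\in S$ has $\kappa(x)\leqslant h(h(i))=r/3$, so $k^{\rm csoph}(x)\leqslant r$ by (3). This contradicts Lemma 3. □

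Theorem 2 contains the non-approximability claims of [5, Propositions 1 and 4]. Indeed, an approximation $d$ with error $\kappa-2\log\kappa+O(1)$ satisfies $2\log\kappa\leqslant^+d\leqslant^+2\kappa$. Round $\max(d,0)$ up if it is lower semicomputable, and down if it is upper semicomputable. Then take $h(i)=C2^i$ for a large integer $C$.

## Appendix: Comparison with the printed statements

Nothing above depends on this appendix.

*Why the cuts are made at $\tau_j$.* The statistic printed in [5] is the normalization $R_j$ of $m_{t_j}-m_{t_{j-1}}$. Its complexity bound rests on the assertion that $\Omega^j$ computes $t_j$. This holds for $\tau_j$, but the following example shows that it can fail for $t_j$.

Enumerate a universal semimeasure $\mu$ of total weight at most $1/2$ so slowly that step $t$ adds at most $1/t$, and $\mu_t(y)=0$ for $y\geqslant t$. This is possible because $\sum1/t$ diverges. Put $m_t(y)=\mu_t(y)+2^{-y-2}$ for $y<t$, and $m_t(y)=0$ otherwise. Then $\Omega_t-\Omega_{t-1}\leqslant2/t$.

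Suppose $R_j(x)>0$, so that $t_j>x$. The first $t$ with $\Omega_t\geqslant0.\Omega^j-2^{-j}$ lies in $[t_{j-1},t_j]$. Also, $R_j(y)\geqslant2^{-y-2}$ for $t\leqslant y<t_j$, and $R_j(t_j)=0$. Hence $\Omega^j$ and a program for $R_j$ compute $t_j$. They then compute the first $s$ with $\Omega_s\geqslant\Omega_{t_j-1}+2^{-j}$, which exists by the minimality of $t_j$. By (1),
$$m(s)\leqslant\Omega-\Omega_s\leqslant\Omega_{t_j}-\Omega_{t_j-1}\leqslant2/t_j.$$
It follows that $\log x\leqslant^+K(s)\leqslant^+K(R_j)+2j$.

Now let $x$ be the number $2^n$. Then $K(x)=O(\log n)$, and by Lemma 2 both $k_c(x)$ and $k'(x)$ are $O(\log n)$. But every $R_j$ with $j=O(\log n)$ and $R_j(x)>0$ has complexity at least $n-O(\log n)$. None of them is near sufficient.

*Layers without rounding.* If $m_t=2^{-K_t}$, then $M_t=m_t$, and the $P_j$ are the layers of [5] cut at $\tau_j$. If $k'$ is also defined with the times $\tau_j$, the proof of Theorem 1 gives exactly $j=k'(x)$ in this case.

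For general $m$, the first claim of [5, Proposition 3] assumes that the layer in which $m_t(x)$ passes $m(x)/2$ carries a constant share of $m(x)$. This is not justified there, and it is not claimed here. Rounding obtains the asserted bounds without it.

The second claim does hold for the unrounded layers cut at $\tau_j$. The argument of [5] can be completed as follows, which also shows the work that Theorem 1 avoids. Choose a rational $\varepsilon>0$ with $m>\varepsilon2^{-K}$ and $2^{-K}>\varepsilon m$. Let $f(t)$ be the least $s\geqslant t$ such that
$$m_s\geqslant\varepsilon2^{-K_t}\qquad\text{and}\qquad2^{-K_s}\geqslant\varepsilon m_t.$$
This function is computable. Let $g(t)=\min\{u:f(u+1)\geqslant t\}$, and apply Lemma 1 to $a_t=\Omega_{g(t)}$. If $t_k>0$, then $g(f(t_k))<t_k$. So, for a constant $e$,
$$2^{-k}<\Omega-\Omega_{g(f(t_k))}\leqslant2^e(\Omega-\Omega_{f(t_k)}),\qquad\text{and hence}\qquad f(t_k)<t_{k+e}.\tag{4}$$

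For $k=k_c(x)$ this gives $m_{\tau_{k+e}}(x)\geqslant\varepsilon2^{-K(x)-c}$. Some layer $m_{\tau_j}-m_{\tau_{j-1}}$ with $j\leqslant k+e$ carries a share at least $1/(k+e)$ of this weight. Its total weight is $\leqslant^*2^{-j}$ by Lemma 1. Its normalization is therefore sufficient within $c+K(j)+\log k+O(1)\leqslant^+c+3\log k$.

*The printed definition of coarse sophistication.* The formula in [5] reads $\min_c\{k_c(x)+c\}$, with $k_c$ in place of $k_c^{\rm soph}$. For $k=k'(x)$, (4) gives $K_{t_{k+e}}(x)\leqslant^+K(x)$. So this minimum is at most $k'(x)+O(1)$. This proves [5, Corollary 6] as printed, and the sumtest claim follows from Corollary 2. The minimum also satisfies (3), by Lemma 2 and Corollary 1, so Theorem 2 holds for it too.

## References

1. M. Andreev. Busy beavers and Kolmogorov complexity. arXiv:1703.05170.
2. L. Antunes, B. Bauwens, A. Souto, A. Teixeira. Sophistication vs logical depth. *Theory Comput. Syst.* 60 (2017), 280–298.
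3. L. Antunes, L. Fortnow. Sophistication revisited. *Theory Comput. Syst.* 45 (2009), 150–161.
4. B. Bauwens. On the equivalence between minimal sufficient statistics, minimal typical models and initial segments of the Halting sequence. arXiv:0911.4521.
5. B. Bauwens. m-sophistication. arXiv:1001.4687.
6. B. Bauwens. Prefix and plain Kolmogorov complexity characterizations of 2-randomness: simple proofs. arXiv:1310.5230.
7. B. Bauwens. Upper semicomputable sumtests for lower semicomputable semimeasures. arXiv:1312.1718.
8. B. Bauwens, S. Terwijn. Notes on sum-tests and independence tests. *Theory Comput. Syst.* 48 (2011), 247–268.
9. L. Bienvenu, A. Shen. Random semicomputable reals revisited. arXiv:1110.5028.
10. S. Epstein. The EL theorem. arXiv:1907.04776.
11. P. Gács. Lecture notes on descriptional complexity and randomness. arXiv:2105.04704.
12. P. Gács, J. Tromp, P. Vitányi. Algorithmic statistics. arXiv:math/0006233.
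13. M. Koppel. Complexity, depth, and sophistication. *Complex Systems* 1 (1987), 1087–1091.
14. M. Li, P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications.* 3rd ed., Springer, 2008.
15. A. Shen. The concept of $(\alpha,\beta)$-stochasticity in the Kolmogorov sense, and its properties. *Soviet Math. Dokl.* 28 (1983), 295–299.
16. N. Vereshchagin, A. Shen. Algorithmic statistics: forty years later. arXiv:1607.08077.
17. N. Vereshchagin, P. Vitányi. Kolmogorov's structure functions and model selection. arXiv:cs/0204037.
18. V. Vovk. The universal measure of nonstochastic objects. arXiv:2608.27098.
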